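\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}

\title{\bf A Short Proof of Convergence of Gradient-based MAML in LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

This paper gives a short, self-contained proof of a theorem of Musavi and Dullerud on Model-agnostic Meta-learning (MAML) for linear quadratic regulators (LQR). Under their step-size conditions, the algorithm preserves stability and reaches an $\epsilon$-stationary point in $\mathcal{O}(1/\epsilon^2)$ iterations. Our proof rests on the observation that the MAML objective has compact sublevel sets once it is restricted to the parameters allowed by the inner-loop condition. This replaces the perturbation estimates and the variance analysis of the original proof. It also shows that the variance term in the bound can be dropped and that the tasks may have different dynamics.

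\section{Introduction}

Meta-learning uses a family of related tasks to prepare for a task that has not yet been seen. MAML~\cite{finn} does so by searching for a parameter that performs well after one gradient step on each task. When the tasks are LQR problems the parameter is a feedback gain, and the objective is finite only while the gain and its adapted versions are stabilizing.

Several works give guarantees for this algorithm. For globally smooth losses, convergence to stationary points is established in~\cite{fallah,ji}. For LQR, the work in~\cite{molybog} studies the landscape of the MAML objective, and Musavi and Dullerud~\cite[Theorem~1]{md} give the multi-task result that concerns us. The later works~\cite{toso,pan} treat families of similar systems. In particular, \cite{toso} obtains a linear rate, but to a neighborhood of the task optima and under a bound on task heterogeneity. We know of no other proof of the theorem of~\cite{md}. The closest works in method are~\cite{bu} and~\cite[Theorem~1]{hu}, which analyze gradient descent on one LQR cost through its compact sublevel sets; see~\cite{nguyen} for averaged costs. That argument does not apply directly to MAML, whose objective records the costs of the adapted gains and not the cost of the iterate.

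The proof in~\cite{md} uses ten lemmas. Five of them develop perturbation bounds for the LQR cost and its derivatives. Another, following~\cite{fallah}, compares the task gradients with the MAML gradient through a variance bound on a compact set, in which the iterates are asserted to remain. We use none of these six lemmas. Descent keeps the adapted gains in a compact set of stabilizing gains, and the inner-loop condition forces an iterate of very high cost to lie very close to its adapted gain. By continuity, such iterates cannot occur. The iterates therefore stay in a compact set, the smoothness constant is bounded there, and the descent inequality telescopes. Like the constants in the theorem of~\cite{md}, ours is not given in closed form.

\section{Preliminaries and Problem Statement}

This section fixes the notation, recalls the LQR problem and MAML, and states the result to be proved.

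\subsection{Notation}

We write $\|Z\|$, $\|Z\|_F$, $\sigma_{\min}(Z)$ and $\operatorname{rad}(Z)$ for the spectral norm, Frobenius norm, least singular value and spectral radius of a matrix $Z$. Gradients refer to the inner product $\langle Z_1,Z_2\rangle=\operatorname{tr}(Z_1^TZ_2)$. Second and third derivatives are linear and bilinear maps from matrices to matrices, and carry the norms induced by $\|\cdot\|$. A Hessian is self-adjoint and its eigenvalues are bounded by any induced norm, so $\|\nabla^2C[Y]\|_F\le\|\nabla^2C\|\,\|Y\|_F$. The open $\|\cdot\|$-ball with center $Z$ and radius $r$ is $\mathcal{B}(Z,r)$.

\subsection{Standard LQR Problem}

Task $i\in\{1,\dots,K\}$ has dynamics $x_{t+1}=A_ix_t+B_iu_t$, with $B_i\ne0$, and cost matrices $Q_i,R_i\succ0$. The initial state has second moment $\Sigma_0$, with $\mu=\sigma_{\min}(\Sigma_0)>0$. The stabilizing gains form the open set $\mathcal{S}_i=\{W\in\mathbb{R}^{m\times n}:\operatorname{rad}(A_i-B_iW)<1\}$. For $W\in\mathcal{S}_i$, the policy $u_t=-Wx_t$ has cost
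\[
C_i(W)=\mathbb{E}\sum_{t\ge0}\big(x_t^TQ_ix_t+u_t^TR_iu_t\big)=\operatorname{tr}(P\Sigma_0),
\]
where $P=P_i(W)\succeq0$ is the unique solution of
\begin{equation}\label{eq:lyap}
P-(A_i-B_iW)^TP(A_i-B_iW)=Q_i+W^TR_iW.
\end{equation}

\subsection{MAML}

Let $\mathbb{E}_i$ denote the average over tasks with probabilities $p_i>0$, and fix an inner-loop step-size $\eta>0$. The adapted gains and the MAML objective are
\[
\tilde W_i=W-\eta\nabla C_i(W),\qquad F(W)=\mathbb{E}_i\big[C_i(\tilde W_i)\big].
\]
With $G_i(W)=I-\eta\nabla^2C_i(W)$, gradient-based MAML is the iteration
\begin{equation}\label{eq:alg}
W_{j+1}=W_j-\beta_j\nabla F(W_j),\qquad
\nabla F(W)=\mathbb{E}_i\big[G_i(W)\nabla C_i(\tilde W_i)\big].
\end{equation}

\subsection{Problem Statement}

Theorem~1 of~\cite{md} assumes that the tasks have a common pair $(A,B)$, and that the task gradients have variance at most $\sigma^2$ on a compact set of stabilizing gains containing $W_0$. Under Condition~\ref{cond} below, it asserts that for each $\epsilon>0$ there are $\tilde c_1,\tilde c_2>0$ such that \eqref{eq:alg} reaches $\|\nabla F\|\le\epsilon$ within
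\begin{equation}\label{eq:target}
\frac{\Delta\big(\tilde c_1+\tilde c_2(\sigma+\epsilon)\big)}{(2a-b^2)\epsilon^2}
\end{equation}
iterations, where $\Delta=F(W_0)-\inf F$. Our goal is to prove this without either assumption.

\section{Convergence Analysis of Gradient-based MAML for LQR Tasks}

We give the definitions and lemmas first and the theorem last. The complete proofs are in Appendices A--C.

\begin{definition}
A gain $W$ is \emph{task-stabilizing} if $W\in\mathcal{S}=\bigcap_i\mathcal{S}_i$. It is \emph{MAML-stabilizing} if in addition $\tilde W_i\in\mathcal{S}_i$ for all $i$. The MAML-stabilizing gains form the domain $\mathcal{M}$ of $F$.
\end{definition}

The step-size conditions involve two radii, taken from~\cite{fazel} and~\cite{md} respectively. With $z_i=\|A_i-B_iW\|$ and $s_i=\mu\sigma_{\min}(Q_i)/C_i(W)$, they are
\[
\delta_i(W)=\frac{s_i}{4\|B_i\|(z_i+1)},\qquad
\bar\delta_i(W)=\frac{\sqrt{z_i^2+s_i}-z_i}{\|B_i\|}.
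\]
Put $\delta=\min_i\delta_i$ and $\bar\delta=\min_i\bar\delta_i$. The first lemma contains all that we need about LQR. Part (i) is known from~\cite{bu}, and the inclusion in (ii) is essentially~\cite[Lemma~3]{md}. Both are reproved in Appendix A.

\begin{lemma}\label{lem:lqr}
(i) $C_i$ is smooth on $\mathcal{S}_i$ and has compact sublevel sets.
(ii) For $W\in\mathcal{S}_i$ we have $\mathcal{B}(W,\bar\delta_i(W))\subset\mathcal{S}_i$ and $2\delta_i(W)\le\bar\delta_i(W)$.
\end{lemma}

Consequently $\mathcal{M}$ is open, $F$ is smooth on $\mathcal{M}$, and $\mathcal{M}$ contains the set
\[
\mathcal{A}=\{W\in\mathcal{S}:\ \eta\|\nabla C_i(W)\|\le\delta_i(W)\text{ for all }i\}.
\]
The next lemma is the key step. It is also proved in Appendix A.

\begin{lemma}\label{lem:compact}
For every $c\in\mathbb{R}$, the set $\mathcal{K}_c=\{W\in\mathcal{A}:F(W)\le c\}$ is compact.
\end{lemma}

The step-sizes of~\cite{md} are expressed through local Lipschitz constants of the task costs, whose meaning we now fix.

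\begin{definition}\label{def:const}
\emph{Local constants} are nonnegative functions $\ell_i,\rho_i,\kappa,\bar\ell,h$ of $W\in\mathcal{S}$ that are bounded on compact subsets of $\mathcal{A}$. They are \emph{valid at $W\in\mathcal{A}$ up to radius $r$} if, for all $i$ and all $U\in\mathcal{S}$ with $\|U-W\|\le r$,
\begin{subequations}\label{eq:const}
\begin{align}
\|\nabla C_i(U)-\nabla C_i(W)\|&\le\ell_i\|U-W\|,\label{eq:ell}\\
\|\nabla^2C_i(U)-\nabla^2C_i(W)\|&\le\rho_i\|U-W\|,\label{eq:rho}\\
\|\nabla^2C_i(U)\|&\le\kappa,\label{eq:kappa}\\
\|\nabla C_i(\tilde U_i)-\nabla C_i(\tilde W_i)\|&\le\bar\ell\,\|\tilde U_i-\tilde W_i\|\quad\text{if }\tilde U_i\in\mathcal{S}_i,\label{eq:ellbar}\\
\|\nabla C_i(\tilde W_i)-\nabla C_i(W)\|_F&\le h\|\tilde W_i-W\|_F.\label{eq:h}
\end{align}
\end{subequations}
With $\ell=\max_i\ell_i$ and $\rho=\max_i\rho_i$, set
\[
L(W)=\bar\ell(1+\eta\kappa)(1+\eta\ell)+\eta\rho(1+\eta h)\,\mathbb{E}_i\big[\|\nabla C_i(W)\|_F\big].
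\]
\end{definition}

These are the inequalities that the proof in~\cite{md} applies along each step, and $L$ is the function used there. In that paper $\bar\ell=\max_i\ell_i(\tilde W_i)$, and $h$ is the norm of a mean-value matrix. It uses $\kappa=\ell+\delta\rho$ in its Lemma~4 and $\kappa=\max_i(\ell_i+\bar\delta_i\rho_i)$ in its appendices, so we leave $\kappa$ free.

\begin{condition}\label{cond}
Fix $a,b$ with $2a>b^2$. At iteration $j$, let the local constants be valid at $W_j$ up to the step length $\beta_j\|\nabla F(W_j)\|$. With all quantities evaluated at $W_j$, require for some $\alpha\in(0,1)$ that
\begin{gather}
\eta<\min_i\bigg\{\frac{1}{4\|\nabla^2C_i\|+2\rho_i\delta_i},\ 
\frac{(1-\alpha)\delta}{\alpha\delta\ell_i+\|\nabla C_i\|}\bigg\},\label{eq:eta}\\
\frac{a}{L}<\beta_j<\frac{b}{L}<\frac{\alpha\bar\delta}{\|\nabla F\|}.\label{eq:beta}
\end{gather}
\end{condition}

A fraction with zero denominator is read as $+\infty$. Note that \eqref{eq:eta} places a task-stabilizing $W_j$ in $\mathcal{A}$. This is Condition~1 of~\cite{md}, with three conventions of its proof made explicit.
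\begin{itemize}
\item The constants apply to the step being taken. Lemma~2 of~\cite{md} names no radius, and we make no claim for constants that fail on the step. Appendix D checks the two radii that occur in that paper.
\item The constants are locally bounded. Otherwise $L$ could be inflated at will, and the steps made too short to make progress.
\item The same $\eta$ is used throughout, so that there is one objective $F$ and one gap $\Delta$. Although \cite{md} writes $\eta_j$, Section~\ref{sec:example} shows that the conclusion is false for arbitrary sequences $\eta_j$.
\end{itemize}

Smoothness alone supplies constants that are valid for every step permitted by \eqref{eq:beta}.

\begin{lemma}\label{lem:exist}
For each $\alpha\in(0,1)$ there are continuous local constants, independent of $\eta$ and with $\kappa=\ell+\delta\rho$, that are valid up to radius $\alpha\bar\delta(W)$ at every $W\in\mathcal{S}$ where \eqref{eq:eta} holds.
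\end{lemma}

The last lemma treats one iteration, for any choice of local constants. Appendix B proves it together with Lemma~\ref{lem:exist}.

\begin{lemma}\label{lem:step}
If $W_j\in\mathcal{S}$ and Condition~\ref{cond} holds at iteration $j$, then $W_{j+1}\in\mathcal{M}$ and
\[
F(W_{j+1})\le F(W_j)-\frac{2a-b^2}{2L(W_j)}\|\nabla F(W_j)\|_F^2.
\]
\end{lemma}

\begin{theorem}\label{thm}
Start \eqref{eq:alg} at a task-stabilizing $W_0$, and suppose that Condition~\ref{cond} holds at each iteration. Then every iterate is MAML-stabilizing, and
\[
\tilde c_1=2\sup\{L(W):W\in\mathcal{K}_{F(W_0)}\}
\]
is finite and positive. Let $\Delta=F(W_0)-\inf_{\mathcal{M}}F$. For every $\epsilon>0$ there is an index
\[
T\le\frac{\Delta\,\tilde c_1}{(2a-b^2)\epsilon^2}
\qquad\text{with}\qquad
\|\nabla F(W_T)\|\le\|\nabla F(W_T)\|_F\le\epsilon.
\]
\end{theorem}

The theorem gives \eqref{eq:target} for every $\tilde c_2>0$ and $\sigma\ge0$, with a constant $\tilde c_1$ that depends neither on $\epsilon$ nor on the sequence $\beta_j$. Its proof is in Appendix C.

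\section{An Example with a Varying Inner-loop Step-size}\label{sec:example}

This section explains why $\eta$ is fixed, and is not used in the proof. Take two equally likely scalar tasks with $A_i=B_i=R_i=\Sigma_0=1$, $Q_1=1/4$ and $Q_2=3/4$. Then $\mathcal{S}=(0,2)$ and $C_i(w)=(Q_i+w^2)f(w)$, where $f(w)=1/(w(2-w))$. Write $F_\eta$ for the objective with inner-loop step-size $\eta$. At $w=1/2$,
\[
F_0'=0,\qquad F_0''=\gamma:=\tfrac{16}{3},\qquad
\partial_\eta F_\eta'\big|_{\eta=0}=-2\,\mathbb{E}_i[C_i'C_i'']=-\tfrac18f'f''\ne0.
\]
By the implicit function theorem, for small $\eta>0$ the objectives $F_\eta$ and $F_{2\eta}$ have distinct stationary points near $1/2$. The interval $J$ between them shrinks to $1/2$ as $\eta\to0$.

Use the constants of Lemma~\ref{lem:exist}. On $J$, the function $L$ then tends to $L_0=\bar\ell(1/2)\ge\gamma$. Choose $\beta=1/(2L_0)$, $a=0.4$, $b=0.6$ and $\tau=\beta\gamma/2$. For small $\eta$, both objectives satisfy Condition~\ref{cond} and $\tau\le\beta F''\le1-\tau$ throughout $J$.

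Start at the midpoint of $J$ and alternate between $\eta$ and $2\eta$. The steps aim at the two endpoints in turn, and each covers a fraction in $[\tau,1-\tau]$ of the distance. Every iterate thus lies in $J$, at least $\tau|J|$ from the next target and at least $\tau^2|J|$ from the other endpoint. Hence $|F_\eta'|$ and $|F_{2\eta}'|$ never fall below $\gamma\tau^2|J|/2$.

\section{Conclusion and Future Work}

We obtained the theorem of Musavi and Dullerud from a descent inequality and the compactness of $\mathcal{K}_c$, without shared dynamics or a variance bound. The argument uses exact gradients, because it needs $F$ to decrease at every step. A natural next question is whether it can be adapted to derivatives estimated from data.

\section*{Appendix A}

Here we prove the two lemmas that do not involve the local constants.

\begin{proof}[Proof of Lemma~\ref{lem:lqr}]
Drop the index $i$ and write $A_W=A-BW$. We use Lyapunov's criterion: if $P\succeq0$ and $P-X^TPX\succ0$, then $\operatorname{rad}(X)<1$. (An eigenpair of $X$ gives $(1-|\lambda|^2)v^*Pv>0$.) From \eqref{eq:lyap} and $C=\operatorname{tr}(P\Sigma_0)$ we have
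\begin{equation}\label{eq:P}
Q+W^TRW\preceq P(W),\qquad \mu\|P(W)\|\le C(W).
\end{equation}

(i) Equation \eqref{eq:lyap} is a nonsingular linear system for $P$ with coefficients polynomial in $W$, so $P$ and $C$ are smooth. By \eqref{eq:P}, the pairs $(W,P(W))$ with $C(W)\le c$ form a bounded set. A limit $(W,P)$ of such pairs satisfies \eqref{eq:lyap}, $P\succeq0$ and $\operatorname{tr}(P\Sigma_0)\le c$. By the criterion this $W$ is stabilizing, so the set of pairs is also closed. Its projection, the sublevel set, is compact.

(ii) Let $P=P(W)$, $U\in\mathcal{B}(W,\bar\delta(W))$ and $y=\|B\|\|U-W\|$. The definition of $\bar\delta$ gives $2zy+y^2<s$. Therefore
\[
\|A_U^TPA_U-A_W^TPA_W\|\le(2zy+y^2)\|P\|<s\|P\|\le\sigma_{\min}(Q).
\]
Together with \eqref{eq:lyap} this gives $P-A_U^TPA_U\succ0$, so $U$ is stabilizing. Finally, $s\le1$ by \eqref{eq:P}, and hence
\[
\|B\|\bar\delta=\frac{s}{\sqrt{z^2+s}+z}\ge\frac{s}{2z+1}\ge2\|B\|\delta.\qedhere
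\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Take a sequence $V^k$ in $\mathcal{K}_c$. Costs are nonnegative, so $C_i(\tilde V_i^k)\le c/p_i$. By Lemma~\ref{lem:lqr}(i) we may pass to a subsequence on which $\tilde V_i^k\to Z_i\in\mathcal{S}_i$ for every $i$.

Suppose that $C_i(V^k)\to\infty$ along a further subsequence, for some $i$. Since $V^k\in\mathcal{A}$, along that subsequence
\[
\|V^k-\tilde V_i^k\|\le\delta_i(V^k)\le\frac{\mu\sigma_{\min}(Q_i)}{4\|B_i\|\,C_i(V^k)}\to0.
\]
Then $V^k\to Z_i$ and $C_i(V^k)\to C_i(Z_i)<\infty$, a contradiction.

So every $C_i(V^k)$ is bounded. By Lemma~\ref{lem:lqr}(i) again, a subsequence of $V^k$ converges to some $V\in\mathcal{S}$. Continuity gives first $V\in\mathcal{A}\subset\mathcal{M}$ and then $F(V)\le c$.
\end{proof}

\section*{Appendix B}

Here we prove Lemmas~\ref{lem:exist} and~\ref{lem:step}. The radii and the local constants are evaluated at $W$.

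\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $\mathcal{N}$ be the closed ball about $W$ of radius $(1+\alpha)\bar\delta/2$, which lies in $\mathcal{S}$ by Lemma~\ref{lem:lqr}(ii). The maxima $M_k=\max_i\max_{\mathcal{N}}\|\nabla^kC_i\|$, $k=2,3$, are finite and continuous in $W$. Set $\ell_i=\bar\ell=h=2M_2$, $\rho_i=M_3$ and $\kappa=\ell+\delta\rho$. If $\|U-W\|\le\alpha\bar\delta$, then $2\delta\le\bar\delta$ and \eqref{eq:eta} give
\[
\eta\|\nabla C_i(U)\|\le\eta\big(\alpha\bar\delta M_2+\|\nabla C_i(W)\|\big)
\le\frac{\bar\delta}{2\delta}\,\eta\big(\alpha\delta\ell_i+\|\nabla C_i(W)\|\big)
<\frac{(1-\alpha)\bar\delta}{2}.
\]
Thus $U$, $\tilde U_i$ and $\tilde W_i$ all lie in the convex set $\mathcal{N}$, and \eqref{eq:const} follows from the mean-value inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $W=W_j$, $D=-\beta_j\nabla F(W)$ and $r=\|D\|$, so that $r<\alpha\bar\delta$ by \eqref{eq:beta}. Let $\|U-W\|\le r$. Then $U\in\mathcal{S}$ by Lemma~\ref{lem:lqr}(ii). From \eqref{eq:ell}, $\delta\le\bar\delta$ and \eqref{eq:eta},
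\[
\|\tilde U_i-W\|\le r+\eta\big(\ell_ir+\|\nabla C_i(W)\|\big)
\le\alpha\bar\delta+\frac{\bar\delta}{\delta}\,\eta\big(\alpha\delta\ell_i+\|\nabla C_i(W)\|\big)<\bar\delta.
\]
So every such $U$, including $W_{j+1}$, lies in $\mathcal{M}$.

Next, split the gradient difference as in~\cite{fallah,md}:
\[
\nabla F(U)-\nabla F(W)=\mathbb{E}_i\Big[G_i(U)\big(\nabla C_i(\tilde U_i)-\nabla C_i(\tilde W_i)\big)
+\big(G_i(U)-G_i(W)\big)\nabla C_i(\tilde W_i)\Big].
\]
By \eqref{eq:const}, the four factors have norms at most
\[
1+\eta\kappa,\qquad \bar\ell(1+\eta\ell)\|U-W\|,\qquad \eta\rho\|U-W\|,\qquad (1+\eta h)\|\nabla C_i(W)\|_F,
\]
respectively. Hence $\|\nabla F(U)-\nabla F(W)\|\le L\|U-W\|$.

This bound is in the spectral norm, whereas the usual descent lemma~\cite[Lemma~1.2.3]{nesterov} is Euclidean. We therefore change the path of integration in its proof. Take a singular value decomposition $D=\sum_k\lambda_ku_kv_k^T$ and put
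\[
U_t=W+\sum_k\min(t,\lambda_k)\,u_kv_k^T,\qquad 0\le t\le r.
\]
This piecewise linear path joins $W$ to $W+D$, and $\|U_t-W\|=t$. Thus
\[
F(W+D)-F(W)-\langle\nabla F(W),D\rangle
=\sum_k\int_0^{\lambda_k}u_k^T\big(\nabla F(U_t)-\nabla F(W)\big)v_k\,dt
\le\sum_k\frac{L\lambda_k^2}{2}=\frac L2\|D\|_F^2.
\]
So $F$ drops by at least $(\beta_j-L\beta_j^2/2)\|\nabla F(W)\|_F^2$, and $\beta_j-L\beta_j^2/2\ge(2a-b^2)/(2L)$ by \eqref{eq:beta}.
\end{proof}

\section*{Appendix C}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm}]
By \eqref{eq:eta}, Lemma~\ref{lem:step} and induction, every $W_j$ lies in $\mathcal{A}$ and $F(W_j)$ is nonincreasing. So all iterates lie in $\mathcal{K}_{F(W_0)}$, which is compact by Lemma~\ref{lem:compact}. The local constants and the task gradients are bounded on this set, so $\tilde c_1<\infty$. Also $\tilde c_1\ge2L(W_0)>0$ by \eqref{eq:beta}.

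If $\|\nabla F(W_j)\|_F>\epsilon$ for all $j<T$, then summing Lemma~\ref{lem:step} gives
\[
T\,\frac{(2a-b^2)\epsilon^2}{\tilde c_1}\le F(W_0)-F(W_T)\le\Delta.
\]
Hence there is a first index $T$ with $\|\nabla F(W_T)\|_F\le\epsilon$, and it obeys the stated bound.
\end{proof}

\section*{Appendix D}

This part is not needed for Theorem~\ref{thm}. It checks that Definition~\ref{def:const} includes the constants as they are formed in~\cite{md}. That paper limits the step by $\alpha\bar\delta$ in its Condition~1, but works with the radius $\delta$ in its Appendices B and D. Either choice is covered.

Let $d_i$ stand for $\delta_i$ throughout, or for $\bar\delta_i$ throughout. Suppose that \eqref{eq:ell} and \eqref{eq:rho} hold about each center $V\in\{W,\tilde W_i\}$ on $\mathcal{B}(V,d_i(V))$, with constants $\ell_i(V)$ and $\rho_i(V)$, and that \eqref{eq:eta} holds at $W$. Put $d=\min_id_i(W)$ and $\bar\ell=\max_i\ell_i(\tilde W_i)$, and take any $\kappa\ge\max_i(\ell_i+d\rho_i)$. Let $h=\max_i\|H_i\|$, where the mean-value matrix $H_i$ maps $\operatorname{vec}(\tilde W_i-W)$ to $\operatorname{vec}(\nabla C_i(\tilde W_i)-\nabla C_i(W))$. We claim that these constants are valid at $W$ up to radius $\alpha d$.

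Inequality \eqref{eq:h} is immediate. Letting $U\to W$ in \eqref{eq:ell} gives $\|\nabla^2C_i(W)\|\le\ell_i$, and then \eqref{eq:rho} gives \eqref{eq:kappa}.

For \eqref{eq:ellbar}, put $e=\|\tilde W_i-W\|<\delta$. By \eqref{eq:rho} and the first bound in \eqref{eq:eta}, we have $\|\nabla^2C_i\|<1/(2\eta)$ between $W$ and $\tilde W_i$. Taylor's theorem then gives $C_i(\tilde W_i)\le C_i(W)$. So in passing from $W$ to $\tilde W_i$, the quantity $s_i$ does not decrease and $z_i$ changes by at most $\|B_i\|e$. Both radii are increasing in $s_i$ and $(1/\|B_i\|)$-Lipschitz in $z_i$, whence $d_i(\tilde W_i)\ge d-e$. For $\|U-W\|\le\alpha d$, the second bound in \eqref{eq:eta} and $d\ge\delta$ now give
\[
\|\tilde U_i-\tilde W_i\|\le(1+\eta\ell_i)\alpha d<d-e\le d_i(\tilde W_i).
\]
Thus $\tilde U_i$ lies in the ball on which $\ell_i(\tilde W_i)$ applies, which proves \eqref{eq:ellbar}.

\end{document}
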